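# A short proof of strong consistency for penalized spline paths based on noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this note is to give an elementary proof of the consistency theorem of Dias, Garcia and Zambom for penalized B-spline paths among finitely many obstacles observed with error. The spline basis and the penalty are fixed, and the obstacles are replaced by confidence ellipses of level $1-\gamma_n$, where $\log(1/\gamma_n)/n\to0$. By the triangle inequality, this replacement changes the costs of all paths by a uniformly small amount. The estimators therefore form, almost surely, a minimizing sequence for the deterministic problem. It follows that they approach its set of solutions, and converge to the solution when it is unique. The proof needs neither epiconvergence nor a summability condition on $\gamma_n$.

**Key words:** B-splines, confidence ellipses, minimizing sequence, path planning, penalized optimization, strong consistency.

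## 1 Introduction

A vehicle that plans a short route around obstacles usually knows their positions only through noisy readings. One would like the planned route to approach, as readings accumulate, the route that exact positions would have produced. Dias, Garcia and Zambom [3] studied this question for spline paths that minimize length plus a smooth penalty, with a confidence ellipse in place of each obstacle. Their main result, [3, Theorem 3.2], is the strong consistency of the estimated spline coefficients. See also their report [2].

The method has been adapted to Markovian readings [4], to genetic algorithms [10] and to moving obstacles [11]. Convergence results are reported in [4, 11] for those models. For exactly known obstacles, Goodman [5] studies limits of increasingly severe penalties by $\Gamma$-convergence.

The only proof of [3, Theorem 3.2] known to us is the original one, and our comparison is with that proof. It uses summability of $\gamma_n$ and the Borel–Cantelli lemma to show that the ellipses eventually cover the obstacles, so that the random cost eventually dominates the deterministic one. It then checks the two inequalities that define epiconvergence over a countable base, and invokes the theorem on minimizers of epiconvergent functions [1]. This identifies the accumulation points of the estimators, but does not by itself show that the estimators stay bounded.

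We replace these steps with one observation. The length cancels in the difference of the two costs, and what remains has a bound that does not depend on the path. This has three benefits: (i) the covering argument, the domination lemma and epiconvergence are no longer needed, and the only outside tools are the strong law of large numbers and the Bolzano–Weierstrass theorem; (ii) of the two conditions on $\gamma_n$ in [3], only the one that makes the ellipses shrink remains, so a fixed confidence level is allowed; and (iii) the excess cost of the estimated path has an explicit bound. We also prove that the estimators exist and are almost surely bounded.

The ingredients are classical. Passing from uniform convergence of criteria to convergence of minimizers is the standard argument for M-estimators, in the tradition of Wald [9]; see [8, Theorem 5.7] and, for sets of minimizers, [7, Theorem A.2]. The stability of distances under Hausdorff perturbation of a set is also standard [6, Chapter 4]. The continuity of the cost and the shrinking of the ellipses are already in [3], and are proved again below. Our contribution is to show that these facts, with a lower bound on length, are enough.

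Section 2 treats the deterministic problem and Section 3 proves the theorem. Section 4 gives an example that explains the form of the statement, and Section 5 records two extensions.

## 2 A deterministic problem

The paths join $A=(0,0)$ to $B=(b,0)$, where $b>0$. Let $B_1,\dots,B_K$ be a fixed cubic B-spline basis on $[0,b]$. These functions are continuously differentiable and linearly independent. Put

$$f_\theta=\sum_{j=1}^K\theta_jB_j,\qquad \Theta=\{\theta\in\mathbb R^K: f_\theta(0)=f_\theta(b)=0\}.$$

The distance from a path to a nonempty set $\Gamma\subset\mathbb R^2$ is

$$d(f,\Gamma)=\inf\{|(x,f(x))-z|: x\in[0,b],\ z\in\Gamma\},$$

where $|\cdot|$ is the Euclidean norm.

Fix $\psi,H,r>0$ and $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $Z_\alpha=\Phi^{-1}(\alpha)$. The penalty

$$J(s)=\psi\,\Phi\big(Z_\alpha+\sqrt H(r-s)\big)$$

is nonnegative. Since $0\le\Phi'\le1/\sqrt{2\pi}$, it is Lipschitz with constant $C=\psi\sqrt{H/(2\pi)}$. The cost of a path is

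$$Q_\Gamma(\theta)=\int_0^b\sqrt{1+f_\theta'(t)^2}\,dt+J\big(d(f_\theta,\Gamma)\big),\qquad\theta\in\Theta. \tag{2.1}$$

Let $N=\{\xi_1,\dots,\xi_L\}$ be the set of true obstacle positions. The deterministic problem, equation (2.5) of [3], is to minimize $Q=Q_N$ over $\Theta$.

We will use twice the following fact about nonnegative functions $u,v$ on a common nonempty set:

$$\text{if } |u-v|\le\delta \text{ everywhere, then } |\inf u-\inf v|\le\delta. \tag{2.2}$$

To see it, take infima in $u\le v+\delta$ and in $v\le u+\delta$.

**Lemma 2.1** *For every nonempty $\Gamma\subset\mathbb R^2$, the set $M_\Gamma$ of minimizers of $Q_\Gamma$ on $\Theta$ is nonempty and closed. If $\theta_n\in\Theta$ and $Q_\Gamma(\theta_n)\to\inf Q_\Gamma$, then $(\theta_n)$ is bounded and $\operatorname{dist}(\theta_n,M_\Gamma)\to0$.*

**Proof.** Put $\|\theta\|=\int_0^b|f_\theta'|$. Since $f_\theta(0)=0$, we have $\max|f_\theta|\le\|\theta\|$. By linear independence, $\|\cdot\|$ is a norm on the finite-dimensional space $\Theta$, and hence is equivalent to the Euclidean norm.

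The points $(x,f_\theta(x))$ and $(x,f_\phi(x))$ are at most $\|\theta-\phi\|$ apart. The triangle inequality and (2.2) therefore give $|d(f_\theta,\Gamma)-d(f_\phi,\Gamma)|\le\|\theta-\phi\|$. As $\sqrt{1+s^2}$ is 1-Lipschitz and at least $|s|$, we obtain

$$Q_\Gamma(\theta)\ge\|\theta\|,\qquad |Q_\Gamma(\theta)-Q_\Gamma(\phi)|\le(1+C)\|\theta-\phi\|.$$

By the first inequality, a minimizing sequence is bounded, so each of its subsequences has a convergent subsequence. By the second, every such limit lies in $M_\Gamma$, and $M_\Gamma$ is closed. Thus $M_\Gamma\neq\emptyset$, and no subsequence stays a fixed positive distance from it. $\square$

We write $M=M_N$ and $m=\min_\Theta Q$.

## 3 A stochastic problem. Consistency

Each obstacle $\xi_\ell$ is observed through readings $X_{\ell,1},X_{\ell,2},\dots$ with law $N_2(\xi_\ell,\Sigma_\ell)$, where $\Sigma_\ell$ is positive definite. All readings are independent. Let $\bar X_{\ell,n}$ be the mean of the first $n$ readings of $\xi_\ell$.

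For $\gamma_n\in(0,1)$, let $c_n=\chi_2^2(\gamma_n)=2\log(1/\gamma_n)$ be the upper $\gamma_n$-quantile of the chi-square law with two degrees of freedom. The confidence ellipses of level $1-\gamma_n$, and their union, are

$$G_{\ell,n}=\{z: n(z-\bar X_{\ell,n})^t\Sigma_\ell^{-1}(z-\bar X_{\ell,n})\le c_n\},\qquad \Gamma_n=\bigcup_{\ell=1}^LG_{\ell,n}. \tag{3.1}$$

The estimator, defined by equation (3.3) of [3], minimizes $Q_n=Q_{\Gamma_n}$ over $\Theta$. It exists by Lemma 2.1. We allow, more generally, any $\hat\theta_n\in\Theta$ such that

$$Q_n(\hat\theta_n)\le\min_\Theta Q_n+\epsilon_n,\qquad 0\le\epsilon_n\to0. \tag{3.2}$$

Our only assumption on the confidence levels is

$$c_n/n\to0. \tag{3.3}$$

The proof in [3] also assumes this, through its Lemma 3.2. It assumes in addition that $\sum_n[1-(1-\gamma_n)^L]<\infty$, which we do not need.

We measure the error of the ellipses by

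$$\delta_n=\max_{1\le\ell\le L}\ \max_{z\in G_{\ell,n}}|z-\xi_\ell|.$$

**Lemma 3.1** *For every realization of the readings, every $n$ and every $\theta\in\Theta$,*

$$|Q_n(\theta)-Q(\theta)|\le C\delta_n.$$

**Proof.** Let $p$ be a point of the graph of $f_\theta$, let $1\le\ell\le L$ and let $z\in G_{\ell,n}$. The numbers $|p-z|$ and $|p-\xi_\ell|$ differ by at most $\delta_n$. Each ellipse is nonempty, so their infima over all triples $(p,\ell,z)$ are $d(f_\theta,\Gamma_n)$ and $d(f_\theta,N)$. By (2.2), these also differ by at most $\delta_n$. The lengths cancel in $Q_n(\theta)-Q(\theta)$, and $J$ is $C$-Lipschitz. $\square$

We come to the main result.

**Theorem 3.1** (cf. [3, Theorem 3.2]) *Assume (3.3). With probability one, every sequence $(\hat\theta_n)$ satisfying (3.2) is bounded, and*

$$\operatorname{dist}(\hat\theta_n,M)\to0,\qquad Q(\hat\theta_n)\to m,\qquad Q_n(\hat\theta_n)\to m.$$

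*In particular, if the deterministic problem has a unique solution $\theta^*$, then almost surely $\hat\theta_n\to\theta^*$ and $f_{\hat\theta_n}\to f_{\theta^*}$ uniformly on $[0,b]$.*

**Proof.** Let $\lambda$ be the largest of the eigenvalues of $\Sigma_1,\dots,\Sigma_L$. By (3.1), every $z\in G_{\ell,n}$ satisfies $|z-\bar X_{\ell,n}|^2\le\lambda c_n/n$. The strong law of large numbers and (3.3) give

$$\delta_n\le\max_\ell|\bar X_{\ell,n}-\xi_\ell|+\sqrt{\lambda c_n/n}\longrightarrow0\quad\text{a.s.} \tag{3.4}$$

Fix a realization for which $\delta_n\to0$, and take any $\theta^*\in M$. By Lemma 3.1, then (3.2), then Lemma 3.1 again,

$$m\le Q(\hat\theta_n)\le Q_n(\hat\theta_n)+C\delta_n\le Q_n(\theta^*)+\epsilon_n+C\delta_n\le m+\epsilon_n+2C\delta_n. \tag{3.5}$$

Hence $Q(\hat\theta_n)\to m$ and $Q_n(\hat\theta_n)\to m$. By Lemma 2.1, $(\hat\theta_n)$ is bounded and $\operatorname{dist}(\hat\theta_n,M)\to0$. If $M=\{\theta^*\}$, this says that $\hat\theta_n\to\theta^*$, and then $\max|f_{\hat\theta_n}-f_{\theta^*}|\le\|\hat\theta_n-\theta^*\|\to0$. $\square$

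**Remark.** The theorem also holds for the ellipses proposed in [3] when the covariances are unknown. For $n\ge3$, these replace $\Sigma_\ell$ in (3.1) by the sample covariance $S_{\ell,n}$, and $c_n$ by

$$\tilde c_n=\frac{2(n-1)}{n-2}F_{2,n-2}(\gamma_n)=(n-1)\big(e^{c_n/(n-2)}-1\big).$$

Here $F_{2,n-2}(\gamma_n)$ is an upper quantile, and the equality follows from $\mathbb P(F_{2,k}>x)=(1+2x/k)^{-k/2}$. Under (3.3) we have $\tilde c_n/n\to0$. By the strong law, $S_{\ell,n}\to\Sigma_\ell$ almost surely, so the largest sample eigenvalue $\lambda_n$ stays bounded. Thus (3.4) holds with $\lambda_n\tilde c_n$ in place of $\lambda c_n$, and the rest of the proof is unchanged.

## 4 An example with one obstacle

The statement in [3] speaks of *the* deterministic solution and leaves the conditions on $\gamma_n$ to the preceding lemmas. The following example shows why Theorem 3.1 makes both points explicit.

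Take $L=1$, $\xi_1=(b/2,0)$ and $\Sigma_1=I$. The straight path has cost $Q(0)=b+J(0)$. The spline $x(b-x)$ stays at some distance $s>0$ from $\xi_1$, and $J(0)-J(s)$ is a positive multiple of $\psi$. Keeping $\alpha,H,r$ fixed, choose $\psi$ so large that this spline costs less than the straight path. Then $0\notin M$.

*Some condition on $\gamma_n$ is needed.* If $\gamma_n=e^{-n^2}$, then $\Gamma_n$ is the disc of radius $\sqrt{2n}$ about $\bar X_{1,n}$. Almost surely it contains $A$ for all large $n$. Every path then pays the same penalty $J(0)$, so the only minimizer of $Q_n$ is $0$. This point is at positive distance from $M$.

*Without uniqueness, convergence to a fixed point can fail.* Now assume (3.3). Reflecting all readings in the horizontal axis preserves their joint law and turns $Q_n(\theta)$ into $Q_n(-\theta)$. Suppose that, almost surely, every sequence of minimizers of $Q_n$ converged to a fixed $\theta^*$. By reflection the same would hold for $-\theta^*$, so $\theta^*=0$. But Theorem 3.1 gives $\theta^*\in M$, a contradiction.

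## 5 Conclusion

The readings enter the proof only through the number $\delta_n$. This gives two immediate extensions.

1. *Dependent or non-Gaussian readings.* The only probabilistic fact used in (3.4) is that $\bar X_{\ell,n}\to\xi_\ell$ almost surely. Under (3.3), Theorem 3.1 therefore holds for any readings with this property, with any fixed positive definite matrices in (3.1). The ellipses need not have their nominal coverage.

2. *Finite samples.* In the Gaussian model with known covariances, all $L$ ellipses cover their obstacles with probability $(1-\gamma_n)^L$. On that event $\delta_n\le2\sqrt{\lambda c_n/n}$. By (3.5), with at least that probability, every exact minimizer of $Q_n$ satisfies
$$Q(\hat\theta_n)-m\le4\psi\sqrt{\frac{H\lambda\log(1/\gamma_n)}{\pi n}}.$$
This bounds the excess cost. We do not claim a rate for the coefficients.

## References

[1] H. Attouch. *Variational Convergence for Functions and Operators*. Pitman, Boston, 1984.

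[2] R. Dias, N. L. Garcia, and A. Z. Zambom. Consistent estimator for constrained minimal trajectories. Research Report 28, IMECC–UNICAMP, 2007.

[3] R. Dias, N. L. Garcia, and A. Z. Zambom. A penalized nonparametric method for nonlinear constrained optimization based on noisy data. *Computational Optimization and Applications*, 45:521–541, 2010.

[4] R. Dias, N. L. Garcia, and A. Z. Zambom. Monte Carlo algorithm for trajectory optimization based on Markovian readings. *Computational Optimization and Applications*, 51, 2012. doi:10.1007/s10589-010-9337-3.

[5] J. R. Goodman. Geodesic confinement and variational limits of Riemannian penalty metrics. arXiv:2612.11372, 2026.

[6] R. T. Rockafellar and R. J-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[7] C. Schötz. Strong laws of large numbers for generalizations of Fréchet mean sets. arXiv:2012.12762, 2020.

[8] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

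[9] A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601, 1949.

[10] A. Z. Zambom, J. A. A. Collazos, and R. Dias. Genetic algorithm for constrained optimization with stochastic feasibility region with application to vehicle path planning. arXiv:1309.5999, 2013.

[11] A. Z. Zambom, B. Seguin, and F. Zhao. Robot path planning in a dynamic environment with stochastic measurements. *Journal of Global Optimization*, 73, 2019. doi:10.1007/s10898-018-0704-4.
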